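# Learning particle swarming models faster than the noise-limited rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interaction law of a swarm usually has to be inferred from trajectories. Feng, Kulick, Ren and Tang (2021) observe $M$ trajectories at $L$ fixed times, with exact positions and noisy velocities. Under a source condition of order $\gamma\le 1/2$, their Gaussian process estimator has error $O(M^{-\gamma/(2\gamma+2)})$ in a reproducing kernel Hilbert space (RKHS) norm. We show that the same data allow much faster recovery once $L\ge2$, however long the gap between observations. For finite-range kernels of Sobolev smoothness $\tau\ge 2$ and a nondegenerate initial density, a minimum-norm estimator has error $O(M^{-2\gamma\beta})$ up to logarithms, with an explicit $\beta\ge1/2$ and a constant independent of the noise level. In dimension $d\ge2$ with $\tau\ge5$, the error is $O(M^{-\gamma(2\tau+d+1)/d})$, and this is the minimax rate for Matérn kernels. The main tool is a uniform stability theorem for recovering a scalar vector field from samples of its time-one map.

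## 1 Introduction

Birds in a flock, fish in a school and people forming opinions respond mainly to their neighbours. A basic model for $N\ge2$ such agents in $\mathbb R^d$ is
$$\dot x_i=[f_\phi(X)]_i:=\frac1N\sum_{j=1}^N\phi(|x_j-x_i|)(x_j-x_i),\qquad X=(x_1,\dots,x_N).\tag{1}$$
The interaction kernel $\phi$ is unknown. We are given $M$ i.i.d. trajectories with initial law $\mu_0$, recorded at times $0=t_1<\dots<t_L=T$:
$$X^{(m,l)}=X^{(m)}(t_l),\qquad V^{(m,l)}=f_\phi(X^{(m,l)})+W^{(m,l)}.\tag{2}$$
The errors $W^{(m,l)}\sim\mathcal N(0,\sigma^2I)$ are independent of each other and of the trajectories.

Feng et al. (2021) put a Gaussian process prior on $\phi$, with RKHS $\mathcal H_K$. Their main theorem assumes a coercivity condition and a source condition $\phi\in\operatorname{Im}B^\gamma$, where $B$ is the normal operator and $0<\gamma\le\frac12$. It shows that the suitably tuned posterior mean satisfies
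$$\|\bar\phi_M-\phi\|_{K}\lesssim\log(8/\delta)\,M^{-\frac{\gamma}{2\gamma+2}}\tag{3}$$
with probability at least $1-\delta$. They regard this rate as optimal, by comparison with linear inverse problems whose design does not depend on the unknown.

For $L\ge2$, however, the design does depend on the unknown: $X^{(m,2)}$ is an exact function of $X^{(m,1)}$ and $\phi$. Using this information raises three difficulties. It is nonlinear in $\phi$. The gap $t_2$ is fixed, so finite differences are inconsistent. Finally, different vector fields can have the same flow map at a given time. We overcome these difficulties for (1).

### 1.1 Overview of the proposed estimator

We take the kernel of least RKHS norm whose flow reproduces the positions and which fits the velocities to within the noise level. Suppose that $\mathcal H_K$ embeds in the Sobolev space $H^\tau$ for an integer $\tau\ge2$, and put
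$$\theta=\min\Big\{\tau-\frac32,\ \frac{\tau^2-1}{\tau+2}\Big\},\qquad\beta_*=\frac{2\tau+d+1}{2d},\qquad\beta=\min\{\theta,\beta_*\}.\tag{4}$$
Under the source condition of (3) and a density condition on $\mu_0$, Theorem 11 gives
$$\|\hat\phi-\phi\|_K\lesssim M^{-2\gamma\beta},$$
with a logarithmic factor only if $\theta<\beta_*$. Since $\beta\ge\frac12$, the exponent is always more than twice that of (3). For $d=2$, $\tau=5$ and $\gamma=\frac12$, the rate improves from $M^{-1/6}$ to the optimal $M^{-13/4}$.

### 1.2 Literature review and novelty

**Rates for interaction kernels.** Lu et al. (2019) introduced the coercivity condition and proved regression rates for least squares. Feng, Kulick and Tang (2025) extend the analysis behind (3) to several species and note that it needs no coercivity. For a design independent of the unknown and eigenvalues of order $k^{-b}$, Blanchard and Mücke (2018) obtain the minimax rate $M^{-\gamma/(2\gamma+1+1/b)}$. Wang, Seroussi and Lu (2023) prove the minimax $L^2$ rate $M^{-s/(2s+1)}$ for $s$-smooth kernels in a static model, and Zhang, Wang and Lu (2025) treat compact normal operators. All these rates are limited by the noise and are slower than $M^{-1/2}$.

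**Vector fields from flow maps.** Schötz and Siebel (2024) use periodic perturbations to show that a general ODE cannot be learned consistently at a fixed time step. On an interval, a fixed point restores uniqueness, by the classical work of Szekeres (1958) and Kopell (1970). We borrow their idea of following an orbit to a fixed point. Alfaro Vigo et al. (2020) recover scalar fields through Julia's equation and study stability for a particular class of maps. Our Theorem 8 uses finitely many samples and is uniform over a Sobolev ball, whatever the number and degeneracy of the equilibria.

**Other ideas we use.** Minimum-norm recovery under nonlinear constraints appears in Chen et al. (2021), and discrepancy rules for the normal equation in Blanchard and Mathé (2012). Bounds for functions with scattered zeros are standard (Narcowich, Ward and Wendland, 2005). So is their combination with a source condition (Schaback, 1999; see also Engl, Hanke and Neubauer, 1996).

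Our contributions are:

- a stability theorem for sampled time-one maps (Theorem 8);
- an estimator that retains the rate (3) in general and attains the faster rate above without knowing $\gamma$ (Theorem 11), with a version for inexact positions (Corollary 12);
- lower bounds that match when $\beta_*<\theta$ and show that $L\ge2$ is necessary (Theorem 13).

### 1.3 Outline of the paper

Section 2 defines the estimator and Section 3 analyses its error. Appendix A proves the lemmas of Section 3, and Appendix B collects standard tools.

### 1.4 Notation and preliminaries

**Function spaces.** Let $K$ be a Mercer kernel on $[0,R]$, with RKHS norm $\|\cdot\|_K$ and $\kappa^2=\max_r K(r,r)$. Functions on $[0,R]$ are extended by zero. We assume $\phi\in\mathcal H_K$ and $\phi(R)=0$, so the force is continuous and has finite range. We write $r_{ij}=|x_j-x_i|$, $H^\tau=H^\tau(0,R)$ and
$$\|u\|_*^2=\int_0^Ru(r)^2r^{d+1}\,dr.$$

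**Operators.** Give $\mathbb R^{dNML}$ the Euclidean inner product divided by $MNL$. As in Feng et al. (2021), let $A_Mu=(f_u(X^{(m,l)}))_{m,l}$, $B_M=A_M^*A_M$ and $B=\mathbb EB_M$. Then
$$\|B^{1/2}u\|_K^2=\frac1{NL}\sum_{l=1}^L\mathbb E|f_u(X(t_l))|^2,\qquad|[f_u]_i|^2\le\frac1N\sum_ju(r_{ij})^2r_{ij}^2.\tag{5}$$
Summing the second bound over an orthonormal basis shows that $B_M$ is an average of $M$ i.i.d. positive operators of trace at most $\kappa^2R^2$. The spectral theorem and Hölder's inequality give
$$\|B^su\|_K\le\|u\|_K^{1-s/t}\|B^tu\|_K^{s/t},\qquad0\le s\le t.\tag{6}$$

**Source condition.** For $0\le\gamma\le1$, let $\Omega_{\gamma,S}$ be the set of kernels $\phi$ as above with $\phi=B^\gamma g$ and $\|g\|_K\le S$. Here $B$ is formed from the trajectories of $\phi$. Every such kernel has norm at most $S_0:=S\max\{1,\kappa^2R^2\}$.

**Constants.** The letters $c,C$, and the constants implicit in $\asymp$, may depend on $K,R,d,N,\tau,\gamma,S,\mu_0$ and the observation times. They never depend on $M$, $\delta$ or $\phi$, and depend on $\sigma$ only where stated.

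## 2 A flow-constrained estimator

Fix $\delta\in(0,1)$ and let $\mathbb V=(V^{(m,l)})_{m,l}$. Call $\psi\in\mathcal H_K$ *admissible* if it satisfies two conditions.

- **(F)** $\psi(R)=0$, and for each $m$ some solution of $\dot X=f_\psi(X)$ has $X(t_l)=X^{(m,l)}$ for all $l$.
- **(V)** $\|A_M^*(A_M\psi-\mathbb V)\|_K\le3\sigma\kappa R\sqrt{\log(2/\delta)/(MNL)}$.

Let $\hat\phi$ be an admissible function of least norm, or $0$ if none is admissible. Our bounds hold for all minimizers simultaneously.

**Proposition 1.** *If the admissible set is nonempty, it has an element of least norm. The true kernel is admissible with probability at least $1-\delta/2$.*

*Proof.* A minimizing sequence has a weakly convergent subsequence $\psi_n\rightharpoonup\psi$. The set $\{K(r,\cdot):r\in[0,R]\}$ is compact in $\mathcal H_K$, so $\psi_n\to\psi$ and $f_{\psi_n}\to f_\psi$ uniformly. By Arzelà–Ascoli, the solutions in (F) converge along a subsequence to solutions for $\psi$. Condition (V) is closed and convex, and the norm is weakly lower semicontinuous. Hence $\psi$ is a minimizer.

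The true kernel satisfies (F). Given the positions, $A_M^*(A_M\phi-\mathbb V)$ is centred Gaussian with covariance $\sigma^2B_M/(MNL)$. Lemma 15 therefore gives (V). ∎

## 3 Error analysis

### 3.1 Preliminaries

The faster rate uses two assumptions, which are in force in Sections 3.1 and 3.2.

**Assumption 2.** $\mathcal H_K$ embeds continuously in $H^\tau$ for an integer $\tau\ge2$.

**Assumption 3.** $\mu_0$ has a bounded, compactly supported density that is bounded away from zero on $Q^N$. Here $Q$ is a cube of side $R$ if $d\ge2$, and an interval of length greater than $2R$ if $d=1$.

The order $\tau=2$ is the smallest integer order that makes the force Lipschitz. For $d\ge2$, Assumption 3 includes the example $\mu_0=\mathrm{Unif}[-R/2,R/2]^{dN}$ of Feng et al. (2021). The agents need not be independent or exchangeable.

Let $\mathcal B=\{\psi\in\mathcal H_K:\psi(R)=0,\ \|\psi\|_K\le S_0\}$. The fields $f_\psi$, $\psi\in\mathcal B$, are uniformly bounded and uniformly Lipschitz.

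**Lemma 4.** *For $\phi\in\mathcal B$, $i\ne j$ and $t\in[0,T]$, the distance $r_{ij}(t)$ has density at most $Cr^{d-1}$. Consequently $\|B^{1/2}u\|_K\le C\|u\|_*$.*

### 3.2 Learning as a scalar inverse problem

At every distance in $[0,R]$, a fixed fraction of pairs moves undisturbed by the other agents.

**Proposition 5.** *There is an open set $\mathcal U\subset\mathbb R^{dN}$ with the following properties.*

*(a) For every $\psi\in\mathcal B$ and every initial state in $\mathcal U$, agents $1$ and $2$ remain farther than $R$ from all other agents during $[0,T]$. In particular, $\dot r_{12}=-\frac2Nr_{12}\psi(r_{12})$.*

*(b) For every Borel set $I\subset[0,R]$, we have $\mu_0(\mathcal U\cap\{r_{12}\in I\})\ge c\int_Ir^{d-1}dr$.*

*Proof.* For each $r\in[0,R]$ we construct a reference state with $r_{12}=r$ and with agents $3,\dots,N$ at the origin. An undisturbed pair keeps its midpoint and direction. Its separation stays in $[0,R]$, because $0$ and $R$ are equilibria of the scalar equation.

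For $d=1$, take $Q=[0,R']$ with $R'>2R$, and place the pair at $R'-r$ and $R'$. It stays at distance at least $R'-R>R$ from the origin.

For $d\ge2$, take $Q=[0,R]^2\times[-R/2,R/2]^{d-2}$ and work in the first two coordinates.

- If $r<R$, place the pair at $(R-r,R)$ and $(R,R)$. Its first coordinates stay at least $(R-r)/2$, so its distance from the origin stays at least $(R^2+(R-r)^2/4)^{1/2}>R$.
- If $r=R$, place it at $(R,R-R/\sqrt2)$ and $(R-R/\sqrt2,R)$. This state is an equilibrium, and both agents are farther than $R$ from the origin.

In each case the decoupled motion solves (1), with a margin independent of $\psi$. Translating the pair and the remaining group slightly inwards preserves a margin and puts the state in the interior of $Q^N$. By Grönwall's inequality, (a) holds on a neighbourhood of this state.

Use $x_1,\ x_2-x_1,\ x_3,\dots,x_N$ as coordinates on that neighbourhood, with polar coordinates for $x_2-x_1$. This gives (b) for sets $I$ in a neighbourhood of $r$. Finitely many such neighbourhoods cover $[0,R]$, and we let $\mathcal U$ be the union of the corresponding sets of states. ∎

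On $\mathcal U$ we have $|[f_u]_1|=r_{12}|u(r_{12})|/N$. The term $l=1$ of (5) and Lemma 4 therefore give
$$c\|u\|_*\le\|B^{1/2}u\|_K\le C\|u\|_*.\tag{7}$$
Thus $\|\cdot\|_*$ measures the residual error, and coercivity need not be assumed.

Small distances are sampled rarely when $d\ge2$, so we allow a variable spacing.

**Definition 6.** Let $\omega>0$, $q\ge1$ and $\ell(r)=r(\omega/r)^q$. A set $Z\subset(0,R]$ is *$(\omega,q)$-dense* if it meets $[r-\ell(r),r]$ for every $r\in[\omega,R]$.

The function $\ell$ is nonincreasing, and $\ell(r)\le\omega\le r$ on $[\omega,R]$.

**Lemma 7.** *Let $Z$ consist of the initial distances $r_{12}\in(0,R]$ of the trajectories starting in $\mathcal U$. Fix $q\in[1,d]$. With probability at least $1-\delta/2$, the set $Z$ is $(\omega,q)$-dense, where*
$$\omega^d=\frac{C_q\log(2/\delta)}M\quad\text{if }q<d,\qquad\omega^d=\frac{C\log(2M/\delta)}M\quad\text{if }q=d.$$

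### 3.3 Recoverability: stability of the sampled time-one map

**Theorem 8 (Stability).** *Let $\tau\ge2$ be an integer. Let $b,\tilde b\in H^\tau$ vanish at $R$ and have norm at most $S_1$. Let $G,\tilde G$ be the time-one maps of $\dot r=rb(r)$ and $\dot r=r\tilde b(r)$. Suppose that*
$$|G-\tilde G|\le E\,\ell(R)^{\tau+1}$$
*on an $(\omega,q)$-dense set $Z$, where $0\le E\le1$ and $q\theta\ne d\beta_*$. Then*
$$\|\tilde b-b\|_*\le C\,\omega^{\min\{q\theta,\,d\beta_*\}}\big(\|\tilde b-b\|_{H^\tau}+E\big),$$
*where $C$ depends only on $\tau,q,d,R,S_1$.*

To prove the theorem we need some notation and two lemmas. Put
$$h=\tilde b-b,\qquad\Xi=\|h\|_{H^\tau}+E,\qquad e(r)=r^{\tau-1/2}\big(\ell(r)/r\big)^\theta.$$
The fields $v=rb$ and $\tilde v=r\tilde b$ vanish at $0$ and $R$, and have a common Lipschitz constant $\Lambda\le C$. Let $x_t$ be the flow of $|v|$. It follows the orbits of $v$, always towards larger $r$. By Grönwall's inequality, whenever the ratios are defined,
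$$\frac{x_t(r)-x_t(s)}{r-s},\quad\frac{x_t(r)}r,\quad\frac{v(x_t(r))}{v(r)}\ \in\ [e^{-\Lambda|t|},e^{\Lambda|t|}].\tag{8}$$
The corresponding statements hold for the flows of $v$ and $\tilde v$.

Call $r$ *fast* if $r\ge C_2\omega$ and $|v(r)|\ge C_1\ell(r)$. The large constants $C_1$ and then $C_2$ are fixed in Appendix A. We may assume $e^\Lambda C_2\omega\le R$, since otherwise the theorem is trivial. Fix $\chi\in C_c^\infty(-1,2)$ with $\chi=1$ on $[0,1]$.

The first lemma says that the relative error is almost periodic along a fast orbit.

**Lemma 9.** *Let $r$ be fast, $\eta=|v(r)|$ and $I_r=[x_{-1}(r),x_{2\tau}(r)]$. Then $\tilde v$ has no zero in $I_r$. With*
$$U_r(t)=\frac v{\tilde v}(x_t(r))-1,\qquad a(r)=\|h^{(\tau)}\|_{L^2(I_r)}+\eta^{1/2}E,$$
*we have*
$$\|\chi U_r\|_{H^\tau(\mathbb R)}\le Cr\,\eta^{\tau-3/2}a(r),\tag{9}$$
$$\|\chi\,(U_r(\cdot+1)-U_r)\|_{H^{-1}(\mathbb R)}\le Cr\,\ell(r)^{\tau+1}\eta^{-5/2}a(r).\tag{10}$$

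At all other points the samples control $h$ directly.

**Lemma 10.** *Let $0\le t\le1$. If $r<C_2\omega$, then $|h(x_t(r))|\le C\omega^{\tau-1/2}\Xi$. If $r\ge C_2\omega$ is not fast, then $|h(x_t(r))|\le Ce(r)\Xi$.*

*Proof of Theorem 8.* **Step 1: telescoping along an orbit.** Let $r$ be fast. Put $r_k=x_k(r)$, $\eta_k=|v(r_k)|$ and $\ell_k=\ell(r_k)$. Since $v(R)=0$, the points $r_k$ increase to a zero of $v$, while $\ell_k\ge\ell(R)>0$. Hence there is a first index $n\ge1$ for which $r_n$ is not fast.

Set $w_k=\chi U_{r_k}$ and $a_k=a(r_k)$ for $k<n$, and set $w_n=0$. For every $k<n$,
$$\|w_k\|_{H^\tau}\le Cr_k\eta_k^{\tau-3/2}a_k,\qquad\|w_k-w_{k+1}\|_{H^{-1}}\le Cr_k\ell_k^{\tau+1}\eta_k^{-5/2}a_k.$$
For $k<n-1$ the second bound is (10). For $k=n-1$ it follows from the first, because $\eta_{n-1}\le e^\Lambda\eta_n\le C\ell_{n-1}$.

Let $p=\min\{1,3/(\tau-1)\}$, so that $p\tau\ge1$. Convexity gives $y^{1+p}-z^{1+p}\le2y^p|y-z|$ for $y,z\ge0$. Apply this to the moduli of the Fourier transforms and sum over $k$. With $\langle\xi\rangle=(1+\xi^2)^{1/2}$,
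$$|\widehat w_0(\xi)|^{1+p}\le2\sum_{k<n}\big(\langle\xi\rangle^\tau|\widehat w_k(\xi)|\big)^p\,\langle\xi\rangle^{-1}|\widehat w_k(\xi)-\widehat w_{k+1}(\xi)|.$$
Take norms in $L^{2/(1+p)}(d\xi)$. The inequalities of Minkowski and Hölder yield
$$\|w_0\|_{L^2}^{1+p}\le C\sum_{k<n}\|w_k\|_{H^\tau}^p\|w_k-w_{k+1}\|_{H^{-1}}\le C\sum_{k<n}r_k^{1+p}\ell_k^{\tau+1}\eta_k^{p(\tau-3/2)-5/2}a_k^{1+p}.$$

**Step 2: a bound independent of $n$.** We have
$$r_k^{1+p}\ell_k^{\tau+1}\eta_k^{p(\tau-3/2)-5/2}\le e(r_k)^{1+p}(\eta_k/r_k)^{(1-p)/2}.$$
For $\tau\ge4$ this is an identity, since $p(\tau-1)=3$ and $(1+p)\theta=\tau+1$. For $\tau<4$ it follows from $p=1$, $e(r_k)=r_k\ell_k^{\tau-3/2}$ and $\eta_k\ge\ell_k$.

By (8), $\eta_k\asymp r_{k+1}-r_k$ and $r_{k+1}\le e^\Lambda r_k$. Hence $\sum_k\eta_k\le C$. Likewise, the sum of $\eta_k/r_k$ over the indices with $r_k\in[2^jr,2^{j+1}r)$ is at most $C$. Each point lies in at most $2\tau+2$ of the intervals $I_{r_k}$, so $\sum_ka_k^2\le C\Xi^2$.

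On each of these dyadic ranges, $e(r_k)\le Ce(2^jr)$ and Hölder's inequality gives
$$\sum a_k^{1+p}(\eta_k/r_k)^{\frac{1-p}2}\le\Big(\sum a_k^2\Big)^{\frac{1+p}2}\Big(\sum\eta_k/r_k\Big)^{\frac{1-p}2}\le C\Xi^{1+p}.$$
Moreover $|h(x_t(r))|=|\tilde b(x_t(r))|\,|w_0(t)|\le\Lambda|w_0(t)|$ for $0\le t\le1$. Thus every fast $r$ satisfies
$$\Big(\int_0^1h(x_t(r))^2dt\Big)^{1/2}\le C\,\Xi\sum_{j\ge0:\ 2^jr\le R}e(2^jr).\tag{11}$$

**Step 3: integration.** By Lemma 10, (11) holds for all $r\ge C_2\omega$. A change of variables and (8) give
$$\|h\|_*^2\le C\int_0^R\int_0^1h(x_t(r))^2\,dt\ r^{d+1}dr.$$
By Lemma 10, the range $r<C_2\omega$ contributes at most $C\Xi^2\omega^{2\tau+d+1}=C\Xi^2\omega^{2d\beta_*}$.

On the remaining range we use (11). Dilation by $2^j$ multiplies the $L^2(r^{d+1}dr)$ norm by $2^{-j(d+2)/2}$, which is summable in $j$. So this range contributes at most
$$C\Xi^2\int_\omega^Re(r)^2r^{d+1}dr=C\Xi^2\omega^{2q\theta}\int_\omega^Rr^{2d\beta_*-2q\theta-1}dr\le C\Xi^2\omega^{2\min\{q\theta,\,d\beta_*\}}.\qquad∎$$

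### 3.4 Finite sample error bounds

Inspection of (4) shows that $\theta\ne\beta_*$ for all integers $\tau\ge2$ and $d\ge1$. Moreover, $\beta_*<\theta$ exactly when
$$d=2,\ \tau\ge5;\qquad\text{or}\qquad d=3,\ \tau\ge4;\qquad\text{or}\qquad d\ge4,\ \tau\ge3.\tag{12}$$
Define
$$\epsilon_M=\Big(\frac{\log(2/\delta)}M\Big)^{\beta_*}\ \text{ in the cases (12)},\qquad\epsilon_M=\Big(\frac{\log(2M/\delta)}M\Big)^{\theta}\ \text{ otherwise}.$$

**Theorem 11 (Convergence rate of the flow-constrained estimator).** *Let $\phi\in\Omega_{\gamma,S}$, $M\ge1$ and $\delta\in(0,1)$.*

*(i) Let $0<\gamma\le1$. For any Mercer kernel, any $\mu_0$ and any $L\ge1$, with probability at least $1-\delta$,*
$$\|\hat\phi-\phi\|_K\le C(S,\kappa,R,\sigma)\Big(\frac{\log(2/\delta)}M\Big)^{\frac\gamma{2\gamma+2}}.$$

*(ii) Let $0\le\gamma\le\frac12$ and $L\ge2$, and let Assumptions 2 and 3 hold. With probability at least $1-\delta$,*
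$$\|\hat\phi-\phi\|_K\le C\epsilon_M^{2\gamma},\qquad\|\hat\phi-\phi\|_*\le C\epsilon_M^{1+2\gamma},$$
*where $C$ does not depend on $\sigma$.*

*Proof.* Work on the event that $\phi$ is admissible, and put $u=\hat\phi-\phi$. Then $\|\hat\phi\|_K\le\|\phi\|_K\le S_0$, and so
$$\|u\|_K^2\le-2\langle\phi,u\rangle_K\le2S\|B^\gamma u\|_K.\tag{13}$$

(i) Both kernels satisfy (V), so $\|B_Mu\|_K\le6\sigma\kappa R\sqrt{\log(2/\delta)/M}$. Lemma 15, applied to Hilbert–Schmidt operators, gives $\|B_M-B\|\le3\kappa^2R^2\sqrt{\log(2/\delta)/M}$ with probability at least $1-\delta/2$. Since $\|u\|_K\le2S_0$,
$$\|Bu\|_K\le6(\sigma\kappa R+S_0\kappa^2R^2)\sqrt{\log(2/\delta)/M}.$$
By (13) and (6), $\|u\|_K^{1+\gamma}\le2S\|Bu\|_K^\gamma$, which proves the claim.

(ii) Put $b=-2t_2\phi/N$ and $\tilde b=-2t_2\hat\phi/N$. Both $\phi$ and $\hat\phi$ lie in $\mathcal B$. By (F) and Proposition 5(a), $G=\tilde G$ on the set $Z$ of Lemma 7.

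In the cases (12), fix $q\in[1,d)$ with $q\theta>d\beta_*$. Otherwise take $q=d$. On the event of Lemma 7, Theorem 8 with $E=0$ gives
$$\|u\|_*\le C\epsilon_M\|u\|_K.\tag{14}$$
Combining (13), (6), (7) and (14),
$$\|u\|_K^2\le2S\|u\|_K^{1-2\gamma}\|B^{1/2}u\|_K^{2\gamma}\le C\epsilon_M^{2\gamma}\|u\|_K.$$
This proves the first bound, and (14) then gives the second. ∎

The estimate is stable under errors in the positions.

**Corollary 12.** *In the setting of Theorem 11(ii), suppose that each $X^{(m,l)}$ is recorded with an arbitrary error of size at most $\varsigma$. Let $\check\phi$ have least norm among the kernels that vanish at $R$ and have, for each $m$, a solution within $\varsigma$ of the recorded positions. With probability at least $1-\delta$,*
$$\|\check\phi-\phi\|_K\le C\Big(\frac{\log(2M/\delta)}M\Big)^{2\gamma\beta}+C\varsigma^{\frac{2\gamma\beta}{2\gamma\beta+\tau+1}}.$$

*Proof.* A minimizer exists as in Proposition 1. The true kernel is feasible, so $u=\check\phi-\phi$ satisfies (13). Grönwall's inequality gives $|G-\tilde G|\le C\varsigma$ on $Z$. Take $q=d$ and
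$$\omega^d=y:=C\log(2M/\delta)/M+\varsigma^{1/(2\gamma\beta+\tau+1)}.$$
Enlarging $\omega$ preserves density, so Lemma 7 applies. The residual in Theorem 8 corresponds to $E=C\varsigma y^{-\tau-1}\le Cy^{2\gamma\beta}$.

If $E>1$ or $\|u\|_K\le E$, the claim is immediate. Otherwise Theorem 8 gives $\|u\|_*\le Cy^\beta\|u\|_K$, and we conclude as before. ∎

**Discussion.**

- Part (i) uses only (V). If (F) is dropped, it does not even require $\phi(R)=0$. Part (ii) uses only the first two position snapshots.
- For a $C^\infty$ Mercer kernel, Assumption 2 holds for every $\tau$. For $\gamma>0$, the error in (ii) then decays faster than any power of $M$.
- The table lists the exponent of $1/M$ in the RKHS norm for $\gamma=\frac12$, where (3) gives $1/6$. Bold entries are minimax for Matérn kernels, by Theorem 13.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| $\tau=2$ | 1/2 | 1/2 | 1/2 | 1/2 |
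| $\tau=3$ | 3/2 | 3/2 | 3/2 | **11/8** |
| $\tau=4$ | 5/2 | 5/2 | **2** | **13/8** |
| $\tau=5$ | 24/7 | **13/4** | **7/3** | **15/8** |

### 3.5 Optimality of the rates

Let $K$ be a Matérn kernel of parameter $\nu=\tau-\frac12$, restricted to $[0,R]$. Then $\mathcal H_K=H^\tau$ with equivalent norms. We call $\epsilon$ a *lower bound at level $\delta$* if every estimator has error at least $c\epsilon$ with probability at least $\delta$, for some $\phi\in\Omega_{\gamma,S}$.

**Theorem 13 (Lower bounds).** *Let Assumption 3 hold and $0\le\gamma\le\frac12$.*

*(a) Let $\delta\le\frac14$, $M\ge\log(1/\delta)$ and $\epsilon=(\log(1/\delta)/M)^{\min\{\beta_*,\tau\}}$. For all $N$, $L$ and $\sigma$, the quantities $\epsilon^{2\gamma}$ in $\|\cdot\|_K$ and $\epsilon^{1+2\gamma}$ in $\|\cdot\|_*$ are lower bounds at level $\delta$.*

*(b) If $L=1$ and $\sigma>0$, then $M^{-\gamma/(2\gamma+1)}$ is a lower bound in $\|\cdot\|_K$ at level $\frac14$.*

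*(c) If $N=2$, $\gamma=0$, $\sigma>0$, $L\ge2$ and the times are equally spaced, then $M^{-(\tau-3/2)}$ is a lower bound in $\|\cdot\|_*$ at level $\frac14$.*

*In (b) and (c) the constant depends on $\sigma$.*

By (a), Theorem 11(ii) is optimal in both $M$ and $\delta$ in the cases (12). By (b), the faster rate is impossible with one observation time. By (a) and (c), in the setting of (c) the residual bound is optimal up to logarithms whenever $d\ge2$ or $\tau\le4$.

*Proof.* The Matérn kernel is a fundamental solution of an operator $P=c_1(c_2-\partial_r^2)^\tau$. Hence every $\varphi\in C_c^\infty(0,R)$ equals $\int_0^RK(s,\cdot)P\varphi(s)\,ds$, and $\langle\varphi,u\rangle_K=\int_0^Ru\,P\varphi$.

For $0<w\le r_0\le R/2$, let $\varphi$ be a fixed smooth bump rescaled to $(r_0,r_0+w)$ and normalized by $\|\varphi\|_K=1$. Put $\epsilon_0=w^\tau r_0^{(d+1)/2}$. Scaling gives $\|\varphi\|_*\asymp\epsilon_0$ and $\|P\varphi\|_{L^2}\le Cw^{-\tau}$.

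Let $\phi_1=c\,\epsilon_0^{2\gamma}\varphi$, and form $B$ from its trajectories. By (7),
$$|\langle\varphi,u\rangle_K|\le C\epsilon_0^{-1}\|u\|_*\le C\epsilon_0^{-1}\|B^{1/2}u\|_K.$$
The Riesz representation theorem gives $\varphi=B^{1/2}g$ with $\|g\|_K\le C/\epsilon_0$. By (6), $\|B^{1/2-\gamma}g\|_K\le C\epsilon_0^{-2\gamma}$. So $0$ and $\phi_1$ both belong to $\Omega_{\gamma,S}$ when $c$ is small.

(a) Take either $r_0=w=c(\log(1/\delta)/M)^{1/d}$, or $r_0=R/2$ and $w=c\log(1/\delta)/M$. The better choice has $\epsilon_0\asymp\epsilon$.

By Lemma 4, an initial state has some distance in $(r_0,r_0+w)$ with probability at most $Cwr_0^{d-1}\le\log(1/\delta)/(4M)$. With probability at least $\sqrt\delta\ge2\delta$, none of the $M$ initial states has such a distance. They are then equilibria for both kernels, so the data coincide. On this event any estimator is at least half the distance between $0$ and $\phi_1$ away from one of them.

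(b) The positions have the same law under both kernels. The Kullback–Leibler divergence is therefore at most $CM\|\phi_1\|_*^2/\sigma^2$. Choose $\epsilon_0=cM^{-1/(2+4\gamma)}$. Pinsker's inequality bounds the total variation distance by $\frac12$, so any test errs with probability at least $\frac14$ under one of the kernels.

(c) We adapt the periodic perturbation of Schötz and Siebel (2024). Choose $\phi\in C_c^\infty(0,R)$ with $\|\phi\|_K\le S/2$ such that $v=-t_2r\phi$ is positive on $I=(R/3,2R/3)$ and has simple zeros at both ends. Let $s(r)=\int_{R/2}^rdr'/v(r')$. Let $\chi_1$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. Put $w=c/M$ and $\alpha=cw^{\tau-3/2}$, and define
$$\tilde v=\frac v{1+\alpha\chi_1(v/w)\cos2\pi s}\ \text{ on }I,\qquad\tilde v=v\ \text{ elsewhere},\qquad\tilde\phi=-\frac{\tilde v}{t_2r}.$$
On $I$ we have $|(\tilde v-v)^{(j)}|\le C\alpha v^{1-j}\mathbf 1_{\{v\ge w\}}$ for $j\le\tau$. Hence $\|\tilde\phi-\phi\|_K\le C\alpha w^{3/2-\tau}\le S/2$, whereas $\|\tilde\phi-\phi\|_*\asymp\alpha$.

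The cosine has mean zero. So $\int dr/\tilde v=1$ over every unit-time orbit segment of $v$ in $I\cap\{v\ge2w\}$. The recorded positions thus agree unless some initial distance lies in $I\cap\{v\le Cw\}$, which has probability at most $CMw$. When they agree, the divergence between the velocity laws is at most $CM\alpha^2/\sigma^2$. Since $\tau\ge2$, the total variation distance is at most $\frac12$ for small $c$. ∎

## 4 Conclusion

With two or more observation times, velocity noise does not limit the rate at which a finite-range kernel can be learned from the data (2). For Matérn kernels in the cases (12), the minimax RKHS error is of order $M^{-\gamma(2\tau+d+1)/d}$.

Outside (12) our RKHS bounds do not match. The optimal exponent lies between $2\gamma\theta$ and $2\gamma\min\{\beta_*,\tau\}$, where $\theta>\tau-2$. We have kept $N$ and the observation times fixed, and the constants may grow rapidly with $N$ because undisturbed pairs become rare. We have not treated second-order systems or the efficient solution of the nonconvex problem defining $\hat\phi$.

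## Appendix A. Detailed proofs of the lemmas

*Proof of Lemma 4.* Up to time $T$, the flow of (1) is uniformly bi-Lipschitz and moves points by a bounded amount. So $X(t)$ has density at most $C$, supported in a fixed ball. Polar coordinates for $x_j-x_i$ give the first claim, and (5) gives the second. ∎

*Proof of Lemma 7.* Consider the cells $\{r:k-1<2(r/\omega)^q\le k\}$, $k\ge1$. If $y=(r/\omega)^q\ge1$, then
$$\big((r-\ell(r))/\omega\big)^q=y(1-1/y)^q\le y-1.$$
So $[r-\ell(r),r]$ contains a cell, and it suffices that $Z$ meet every cell inside $[0,R]$. By Proposition 5(b), one trajectory hits the $k$-th such cell with probability at least $c\,\omega^dk^{d/q-1}$. The failure probability is therefore at most
$$\sum_{k\le2(R/\omega)^q}\exp(-cM\omega^dk^{d/q-1}).$$
When $M\omega^d\ge1$, this is at most $C_qe^{-cM\omega^d}$ for $q<d$ and $CMe^{-cM\omega^d}$ for $q=d$. ∎

For the next two proofs put $\Delta=E\ell(R)^{\tau+1}$. Then $\Delta\le E\ell(r)^{\tau+1}\le Er\,\ell(r)^\tau$ for $r\in[\omega,R]$. We first show that
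$$\text{for each }z\in Z\text{ there is a }z'\text{ between }z\text{ and }G(z)\text{ with }z'|h(z')|\le e^\Lambda\Delta.\tag{15}$$
Let $z(t)$ and $\tilde z(t)$ be the two solutions starting at $z$. Their difference $y=\tilde z-z$ solves $\dot y=\lambda(t)y+z(t)h(z(t))$ with $|\lambda|\le\Lambda$. Thus $y(1)$ is the integral of $z(t)h(z(t))$ over $[0,1]$ against a weight at least $e^{-\Lambda}$. The mean value theorem gives (15).

*Proof of Lemma 9.* Write $x(t)=x_t(r)$ and $\ell=\ell(r)$. Of $C_2$ we use only $C_2\ge e^{2\Lambda}$. By (8), for $-2\le t\le2\tau+1$,
$$x(t)\ge\omega,\qquad x(t)\asymp r,\qquad\dot x(t)\asymp\eta,\qquad\ell(x(t))\asymp\ell,$$
with constants independent of $C_1$ and $C_2$.

**Sample times.** Let $\mathcal Z$ be the set of $t\in[-2,2\tau]$ with $x(t)\in Z$ if $v(r)>0$, or with $x(t+1)\in Z$ if $v(r)<0$. For $t\in\mathcal Z$, the segment $[x(t),x(t+1)]$ has endpoints $z$ and $G(z)$ for some $z\in Z$.

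By density, $\mathcal Z$ meets every closed subinterval of $[-2,2\tau]$ of length $\zeta:=C\ell/\eta$. We have $\zeta\le C/C_1$ and $\Delta/\eta\le R^\tau/C_1$. Fix $C_1\ge1$ so large that $\zeta\le1/(2\tau+2)$ and that $\Delta/\eta$ is small enough for the next paragraph.

**Comparison of the fields.** Let $t\in\mathcal Z$. Since $|G(z)-z|\asymp\eta$, the displacement $\tilde G(z)-z$ has the same sign and order. By (8) for $\tilde v$, we get $|\tilde v|\asymp\eta$ between $z$ and $\tilde G(z)$. The Lipschitz bound extends this to $[x(t),x(t+1)]$, where $\tilde v$ has the sign of $v$. These segments cover $I_r$, so $\tilde v$ has no zero there.

Put $D(t)=\int_t^{t+1}U_r$. For $t\in\mathcal Z\cap[-1,2]$,
$$|D(t)|=\Big|\int_z^{G(z)}\frac{ds}{\tilde v(s)}-1\Big|=\Big|\int_{\tilde G(z)}^{G(z)}\frac{ds}{\tilde v(s)}\Big|\le\frac{C\Delta}\eta.\tag{16}$$

**Proof of (9).** Pick a time in $\mathcal Z\cap[2j,2j+\frac12]$ for each $j=0,\dots,\tau-1$. Then (15) gives $\tau$ points of $I_r$, at mutual distance at least $c\eta$, where $|h|\le C\Delta/r\le CE\eta^\tau$.

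On the interval $Y=(I_r-r)/\eta$, of length $\asymp1$, define
$$h_0(y)=h(r+\eta y),\qquad v_0(y)=\frac{|v(r+\eta y)|}\eta,\qquad\tilde v_0(y)=\frac{\tilde v(r+\eta y)}\eta.$$
Lemma 14 gives $\|h_0\|_{H^\tau(Y)}\le C\eta^{\tau-1/2}a(r)$.

We have $v_0\asymp|\tilde v_0|\asymp1$ and $\eta\le\Lambda r\le\Lambda R$. The derivatives of $v_0$ and $\tilde v_0$ of order $1\le j<\tau$ are bounded by $C\eta^{j-1}$. Those of order $\tau$ have $L^2$ norm at most $C\eta^{\tau-3/2}$. Hence $v_0$ and $1/\tilde v_0$ are bounded in the algebra $H^\tau(Y)$.

The function $y(t)=(x(t)-r)/\eta$ solves $\dot y=v_0(y)$. It is therefore bounded in $C^\tau[-1,2\tau]$, with $\dot y\asymp1$. Now
$$U_r(t)=-\frac r\eta\Big(1+\frac\eta ry(t)\Big)\frac{h_0}{\tilde v_0}(y(t)),$$
so the product and chain rules give $\|U_r\|_{H^\tau(-1,2\tau)}\le Cr\eta^{\tau-3/2}a(r)$. This implies (9).

**Proof of (10).** Divide $[-1,2]$ into intervals of length between $(2\tau+2)\zeta$ and twice that. Each contains $\tau+1$ points of $\mathcal Z$ at mutual distance at least $\zeta$. Apply Lemma 14 with $n=\tau+1$ to $D$ on each interval, and sum the squares. Since $D'=U_r(\cdot+1)-U_r$, (16) yields
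$$\|D\|_{L^2(-1,2)}\le C\zeta^{\tau+1}\|U_r\|_{H^\tau(-1,3)}+C\Delta/\eta\le Cr\,\ell^{\tau+1}\eta^{-5/2}a(r).$$
The last step uses $\Delta\le E\ell^{\tau+1}$, $E\le\eta^{-1/2}a(r)$ and $\eta\le\Lambda r$. Finally, $\chi D'=(\chi D)'-\chi'D$ has $H^{-1}$ norm at most $C\|D\|_{L^2(-1,2)}$. ∎

*Proof of Lemma 10.* Put $\Gamma=2^{q+3}e^{2\Lambda}C_1$, and fix $C_2=6e^\Lambda\Gamma^\tau$.

Suppose first that $r<C_2\omega$. For $j=1,\dots,\tau$, choose $z_j\in Z\cap[\Gamma^j\omega/2,\Gamma^j\omega]$. The points $z_j'$ of (15) lie in $[\frac12e^{-\Lambda}\Gamma^j\omega,\ e^\Lambda\Gamma^j\omega]$. They are at least $\omega$ apart, and $|h(z_j')|\le CE\omega^\tau$. Lemma 14 gives $|h|\le C\omega^{\tau-1/2}\Xi$ on $[0,e^\Lambda C_2\omega]$, which contains $x_t(r)$.

Now suppose that $r\ge C_2\omega$ and $|v(r)|<C_1\ell$, where $\ell=\ell(r)\le r/C_2$. On $[r/2,r]$ the spacing is at most $2^q\ell$. So there are $z_1,\dots,z_\tau\in Z$ with $\Gamma^j\ell\le r-z_j\le2\Gamma^j\ell$.

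In unit time the flow of $v$ moves $r$ by at most $e^\Lambda C_1\ell$. By (8), therefore,
$$\tfrac12e^{-\Lambda}\Gamma^j\ell\le r-z_j'\le3e^\Lambda\Gamma^j\ell\le r/2.$$
These points are at least $\ell$ apart, and $|h(z_j')|\le C\Delta/r\le CE\ell^\tau$. The interval $[z_\tau',x_1(r)]$ has length $\asymp\ell$. On it, Lemma 14 gives $|h|\le C\ell^{\tau-1/2}\Xi\le Ce(r)\Xi$. ∎

## Appendix B. Auxiliary lemmas

**Lemma 14.** *Let an interval $J$ contain points $z_1,\dots,z_n$ at mutual distance at least $c|J|$. For $u\in H^n(J)$,*
$$|J|^{1/2}\|u\|_{L^\infty(J)}+\sum_{j=0}^n|J|^j\|u^{(j)}\|_{L^2(J)}\le C(n,c)\Big(|J|^n\|u^{(n)}\|_{L^2(J)}+|J|^{1/2}\max_i|u(z_i)|\Big).$$

*Proof.* Rescale to $|J|=1$. The Lagrange interpolant at the $z_i$, and all its derivatives, are bounded by $C\max_i|u(z_i)|$. After it is subtracted, each derivative of order less than $n$ has a zero by Rolle's theorem. Integrate successively from these zeros. ∎

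**Lemma 15.** *In a separable Hilbert space, each of the following holds with probability at least $1-\delta/2$.*

- *A centred Gaussian vector with covariance $\Sigma$ has norm at most $3\sqrt{\operatorname{Tr}(\Sigma)\log(2/\delta)}$.*
- *The average of $M$ i.i.d. vectors of norm at most $a$ lies within $3a\sqrt{\log(2/\delta)/M}$ of its mean.*

*Proof.* The expected norms of the centred vectors are at most $\sqrt{\operatorname{Tr}\Sigma}$ and $a/\sqrt M$. Gaussian concentration and the bounded differences inequality (Boucheron, Lugosi and Massart, 2013, Theorems 5.6 and 6.2) bound the norms by these quantities times $1+\sqrt{2\log(2/\delta)}$. This factor is at most $3\sqrt{\log(2/\delta)}$. ∎
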